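# Linear Model Selection with Heavy-Tailed Errors: Gaussian Dependence with Bounded Spectrum Costs Only a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study penalized least squares when each error is an arbitrary function of a fixed number of latent Gaussian variables whose joint covariance matrix has bounded norm. Suppose the error tails are dominated by a symmetric law with finite variance and a doubling tail, such as a Student law with more than two degrees of freedom. After the penalty is multiplied by a constant, the probability of overfitting is at most a constant times its value under independent errors from that law. This holds for every fixed design and every class of candidate models, with no mixing or stationarity condition. The proof rests on a comparison inequality for arbitrary empirical processes of Gaussian sequences.

**Key Words:** Consistency; Dependent errors; Empirical process; Gaussian copula; Penalty.

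## 1 Introduction

Suppose that we observe

$$\mathbf y_n=\boldsymbol\mu_n+\mathbf e_n,\qquad \boldsymbol\mu_n=\mathbf X_n\boldsymbol\beta_n, \tag{1}$$

where $\mathbf X_n$ is a nonrandom $n\times p_n$ matrix and the errors $\mathbf e_n=(e_1,\dots,e_n)'$ have mean zero. We restrict neither $p_n$ nor the rank of $\mathbf X_n$. For $\alpha\subset\{1,\dots,p_n\}$, let $\mathbf M_n(\alpha)$ be the projection onto the columns indexed by $\alpha$, and put $n\Delta_n(\alpha)=|(\mathbf I-\mathbf M_n(\alpha))\boldsymbol\mu_n|^2$. Here $|\cdot|$ denotes Euclidean length for vectors and cardinality for sets. Call $\alpha$ correct if $\Delta_n(\alpha)=0$.

From a class $\mathcal A_n$ of candidates one selects a minimizer $\hat\alpha_n$ of

$$T_n(\alpha)=|(\mathbf I-\mathbf M_n(\alpha))\mathbf y_n|^2+\lambda_n\hat\sigma^2|\alpha|, \tag{2}$$

where $\hat\sigma^2$ estimates the error variance. The selection is consistent if $\hat\alpha_n$ equals the smallest correct candidate $\alpha_n^c$ with probability tending to one. Write $r_n=|\alpha_n^c|$ and

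$$\Lambda_n(\mathbf x)=\max_{\alpha\in\mathcal A_n,\ \alpha\supsetneq\alpha_n^c}\frac{\mathbf x'(\mathbf M_n(\alpha)-\mathbf M_n(\alpha_n^c))\mathbf x}{|\alpha|-r_n}. \tag{3}$$

Some candidate containing $\alpha_n^c$ beats it exactly when $\Lambda_n(\mathbf e_n)>\lambda_n\hat\sigma^2$. We call this event overfitting.

For independent errors with finitely many moments, the choice of penalty has been studied by Shao (1997), Zheng and Loh (1997), Baraud (2000), Zhao and Kulasekera (2006) and Kim, Kwon and Choi (2012). Zhang, Liu and Yang (2026) treat correlated designs with sub-Weibull errors. For dependent errors of Gaussian type, see Chang, Huang and Ing (2014), Caron, Dedecker and Michel (2021) and Caron Parte, Dedecker and Michel (2026).

Our starting point is a contrast between the two main bounds of Zhao and Kulasekera (ZK below). Let $k_j$ be the size of the smallest candidate containing variable $j$. Their first bound rules out overfitting when

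$$H_n/\lambda_n\to0,\qquad H_n=\sum_j 1/k_j. \tag{4}$$

Its proof uses only the covariance matrix of the errors. Their second bound allows $\lambda_n$ to diverge arbitrarily slowly for a restricted family of classes, and its proof uses independence. The gap between (4) and what independence permits can be a power of $p_n$ (Example 2), and a covariance bound alone cannot close it (Remark 3). This raises the question of which dependent errors still admit the smaller penalties.

In this article we show that a large nonparametric family does, for all designs and candidate classes at once. Let each error be a function of a fixed number of latent Gaussian variables and of private independent noise, and let the latent covariance matrix have bounded norm. Let $\boldsymbol\xi_n$ be an iid symmetric vector with finite variance, whose marginal tail is doubling and dominates those of the errors. We prove that

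$$P(\Lambda_n(\mathbf e_n)>C\lambda)\le C\,P(\Lambda_n(\boldsymbol\xi_n)>\lambda)\qquad\text{for all }\lambda>0, \tag{5}$$

with $C$ free of $n$, $\mathbf X_n$ and $\mathcal A_n$. Suppose further that $r_n$ is bounded, $\lambda_n\to\infty$, the signal condition of ZK holds, and $\hat\sigma^2$ stays away from zero and infinity. Then consistency itself passes from $\boldsymbol\xi_n$ to $\mathbf e_n$, at the price of constant factors in the penalty and the signal.

These results follow from Theorem 3, which compares empirical processes of dependent and independent Gaussian sequences over an arbitrary class of functions. For linear functions, such a comparison follows from Anderson (1955). For errors that are Lipschitz functions of the latent variables, Talagrand's sub-Gaussian comparison theorem applies (see Talagrand, 2021). For general functions, the results we know impose entropy conditions on the class, as in Arcones (1994). Theorem 3 needs neither smoothness nor an entropy condition.

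## 2 Main Results

We begin with the dependence structure. The constants in all assumptions are fixed, while everything else may vary with $n$. Proofs are collected in the Appendix.

**Assumption 1.** $e_i=\phi_i(Z_i,U_i)$ for measurable functions $\phi_i$. The vector $Z=(Z_1,\dots,Z_n)$ is jointly Gaussian, each $Z_i$ has the standard normal law $Q$ on $\mathbb R^d$, and the covariance matrix $\Sigma$ of $Z$ has operator norm $\|\Sigma\|\le\kappa$. The $U_i$ are independent of one another and of $Z$.

This includes independent errors, Gaussian copula models with arbitrary marginals, transformed Gaussian fields and stochastic volatility errors $\sigma(Z_i)U_i$. For a stationary latent process, the condition on $\Sigma$ asks only for a bounded spectral density. The correlations need not be summable, and $\Sigma$ may be singular.

Throughout, $Y_1,\dots,Y_n$ are iid with law $Q$, and $\eta_1,\dots,\eta_n$ are iid with density $\exp(-|x|)/2$. These sequences are independent of each other and of all other variables.

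A *configuration* is a pair $(S,z_S)$ with $S\subset\{1,\dots,n\}$ and $z_S\in(\mathbb R^d)^S$. A *code* is a nonnegative measurable function $\nu$ of configurations such that

$$\sum_S\int\nu(S,z_S)\,Q^S(dz_S)\le1 .$$

For $0<\theta<1/4$, a *$\theta$-thinning* is a random set $R\subset\{1,\dots,n\}$, independent of $Z$, generated as follows. Draw $\Theta$ uniformly from $\{\theta,2\theta\}$, and then include each index independently with probability $\Theta$.

**Lemma 1.** *There are absolute constants $\varepsilon,\theta\in(0,1/4)$, and a constant $C_d$ depending only on $d$, with the following property. Let $Z$ be as in Assumption 1, with $\|\Sigma-\mathbf I\|\le\varepsilon$. Let $J=J(Z)$ be any measurably chosen subset of $\{1,\dots,n\}$, let $R$ be a $\theta$-thinning, and put $S=J\cap R$. Then every code $\nu$ satisfies*

$$E\log\nu(S,Z_S)\le C_d\,E|J| .$$

This is the central step, and it is false without the thinning. For example, $J$ could pick a pair of correlated extreme values, which is far more likely than it would be under independence. After thinning, however, we usually retain only one member of the pair. That value is then known to have an extreme partner, which makes it rarer than a single extreme value. The lemma shows that the second effect pays for the first, whatever the shape of the clusters.

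The next lemma involves independent variables only.

**Lemma 2.** *Let $w_k=2^{1-k}w_1>0$ for $k\le l$, and let $w_{l+1}=0$. Let $\mathcal F$ be a finite nonempty class of $n$-tuples $f=(f_1,\dots,f_n)$ of measurable functions from $\mathbb R^d$ to $\{w_1,\dots,w_{l+1}\}$. For every $B\ge1$ there are codes $\nu_1,\dots,\nu_l$ such that, for all $f\in\mathcal F$, all $z$ and all $R\subset\{1,\dots,n\}$,*

$$(\log B)\sum_{i\in R}f_i(z_i)\le 4B\,E\max_{h\in\mathcal F}\sum_{i=1}^n|\eta_i|h_i(Y_i)+\sum_{k=1}^l(w_k-w_{k+1})\log\nu_k(S_k,z_{S_k}),$$

*where $S_k=\{i\in R:f_i(z_i)\ge w_k\}$.*

Together with the paving theorem and a known decomposition of empirical processes, these lemmas give our comparison inequality.

**Theorem 3.** *Let $(Z_i,U_i)$ be as in Assumption 1. For every countable class $\mathcal F$ of $n$-tuples of functions with $E|f_i(Z_i,U_i)|<\infty$,*

$$E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\big(f_i(Z_i,U_i)-Ef_i(Z_i,U_i)\big)\Big|\le C\,E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\eta_if_i(Y_i,U_i)\Big|, \tag{6}$$

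*where $C$ depends only on $\kappa$ and $d$.*

**Remark 1.** The constant must depend on $d$. Take $\operatorname{Cov}(Z_i,Z_j)=\mathbf I_d/n$ for $i\ne j$, so that $\|\Sigma\|\le2$. Let $\mathcal F$ consist of the tuples of indicators of rational balls $B_1,\dots,B_n$ such that $Q(B_i)\le1/2$ and $z_i'z_j>d/(2n)$ whenever $z_i\in B_i$, $z_j\in B_j$ and $i\ne j$. As $d\to\infty$, with probability tending to one, every pair $(Z_i,Z_j)$ satisfies this inequality and no pair $(Y_i,Y_j)$ does. The two expectations in (6) are then at least $n/2-o(1)$ and at most $1+\log n+o(1)$, respectively.

In particular, (6) is not a consequence of the Gaussian Hölder inequality (F1) below alone, since that inequality is free of $d$. Nor do the covers of Park and Pham (2024) apply directly. They would require joint tail probabilities to be bounded by products of marginal ones, up to a constant per coordinate, and this fails for two positively correlated normal variables.

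**Remark 2.** Take $f_i=h-\int h\,dQ$ for all $i$. The right side of (6) is then a multiplier empirical process, to which the results of van der Vaart and Wellner (1996, Section 2.9) apply. Hence the empirical process indexed by any countable $Q$-Donsker class remains asymptotically equicontinuous along every Gaussian sequence allowed by Assumption 1.

For heavy tails, the multipliers $\eta_i$ can be absorbed into the constant.

**Assumption 2.** $Ee_i=0$. There are a symmetric variable $\xi$ with $0<E\xi^2<\infty$ and a constant $K\ge1$ such that, for all $i$ and all $u>0$,

$$P(|e_i|>u)\le K\,P(|\xi|>u),\qquad P(|\xi|>u)\le K\,P(|\xi|>2u).$$

The second inequality is the doubling condition. It holds for every regularly varying tail. If the errors share a law with finite variance and a doubling tail, we may take $\xi=\pm|e_1|$ with a random sign. Let $\boldsymbol\xi_n$ consist of $n$ independent copies of $\xi$.

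**Theorem 4.** *Under Assumptions 1 and 2, every seminorm $N$ on $\mathbb R^n$ satisfies*

$$P(N(\mathbf e_n)>Ca)\le C\,P(N(\boldsymbol\xi_n)>a)\qquad\text{for all }a>0,$$

*where $C$ depends only on $\kappa$, $d$, $K$ and the law of $\xi$. In particular, since $\Lambda_n^{1/2}$ is a seminorm, (5) holds for every design and every class of candidates.*

To include incorrect candidates, we use the size and signal conditions of ZK.

**Assumption 3.** $\mathcal A_n$ contains a correct model $\alpha_n^c$ of bounded size $r_n$, $\lambda_n\to\infty$, and

$$\min\{n\Delta_n(\alpha):\alpha\in\mathcal A_n,\ \alpha\ne\alpha_n^c,\ |\alpha|\le r_n\}/\lambda_n\to\infty .$$

**Theorem 5.** *Let Assumptions 1–3 hold. Consider the two problems*

*(a) data $\boldsymbol\mu_n+\boldsymbol\xi_n$ and penalty $\lambda_n$;*

*(b) data $L\boldsymbol\mu_n+\mathbf e_n$ and penalty $L^2\lambda_n$.*

*In each, suppose that $P(1/K\le\hat\sigma^2\le K)\to1$. There is an $L_0$, depending only on $\kappa$, $d$, $K$ and the law of $\xi$, such that for every fixed $L\ge L_0$, consistency in (a) implies consistency in (b).*

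Sufficient conditions for consistency are usually unchanged when the signal and the penalty are multiplied by constants. Under the assumptions of Theorem 5, any such condition for iid errors therefore carries over as it stands. When only a moment of the errors is specified, the doubling condition also disappears.

**Corollary 6.** *Fix $m\ge2$ and any sequence of designs, candidate classes and positive penalties. The following are equivalent.*

*(i) $\Lambda_n(\mathbf e_n)/\lambda_n\to0$ in probability for every iid error sequence with mean zero and finite $m$th absolute moment.*

*(ii) The same holds for all errors that satisfy Assumption 1 and share a marginal law, not depending on $n$, with mean zero and finite $m$th absolute moment.*

**Example 1.** Suppose the design has full rank, and the candidates of size at most $k$ together use at most a constant times $k$ variables. Under Assumption 3, Theorem 7 of ZK gives consistency for iid errors with four moments, however slowly $\lambda_n$ diverges.

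Now let the errors be as in Corollary 6(ii) with $m=4$, and let $\hat\sigma^2$ stay between two positive constants with probability tending to one. The proof of that corollary supplies a law $\xi$ with four moments for which Assumption 2 holds. Apply the theorem of ZK to $\boldsymbol\mu_n/L_0$, $\lambda_n/L_0^2$ and $\boldsymbol\xi_n$, and then apply Theorem 5. Consistency follows for the dependent errors, with the original $\boldsymbol\mu_n$ and $\lambda_n$.

**Example 2.** Index the observations by $\{-s,\dots,s\}^2$ and let $\mathbf X_n=\mathbf I$. Take as candidates all connected sets containing the origin, and let the true model be the origin alone. Here $H_n$ is of order $\sqrt{p_n}$.

For iid errors with a moment of order $m>4$, the bound on greedy lattice animals of Cox, Gandolfi, Griffin and Kesten (1993) gives $\Lambda_n=O_P(1)$. By Corollary 6, every diverging penalty is consistent for all the spatially dependent errors in (ii), provided $\hat\sigma^2$ is bounded away from zero. Condition (4) would require $\lambda_n/\sqrt{p_n}\to\infty$.

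**Remark 3.** The bound on $\Sigma$ cannot be dropped. If $\mathbf e_n=Z$, the true model is empty and the only covariate is a leading eigenvector of $\Sigma$, then $\Lambda_n$ has the law of $\|\Sigma\|\chi_1^2$.

Nor can Assumption 1 be replaced by a bound on the covariance of the errors. Take any class, an empty true model, and orthonormal columns $\mathbf x_j$ with entries $\pm n^{-1/2}$, where $n\ge H_np_n$. Put

$$\mathbf e_n=\mathbf g\pm(H_nk_I)^{1/2}\mathbf x_I .$$

Here $\mathbf g$ is standard normal, the sign is fair, $P(I=j)=1/(H_nk_j)$, and these three are independent. The covariance matrix has norm at most $2$, and each error is within $1$ of a standard normal variable. Yet $\Lambda_n\ge(\mathbf x_I'\mathbf e_n)^2/k_I\ge H_n$ with probability at least $1/2$.

Our comparison is one-sided, and we have not optimized its constants. We do not know whether the $\eta_i$ in (6) can be replaced by random signs.

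## 3 Appendix

The value of $C$ may change from line to line. We use three published results, together with the symmetrization, contraction, Lévy and Hoffmann-Jørgensen inequalities (Ledoux and Talagrand, 1991, Chapters 2, 4 and 6).

**(F1)** (Chen, Dafnis and Paouris, 2015, Theorem 1.) For $Z$ as in Assumption 1 and nonnegative measurable $g_i$,
$$E\prod_i g_i(Z_i)\le\prod_i\big(Eg_i(Z_i)^\kappa\big)^{1/\kappa}.$$

**(F2)** (Marcus, Spielman and Srivastava, 2015, Theorem 6.1.) For each $\delta>0$ there is an integer $r(\delta)$ with the following property. The indices of any Hermitian matrix $A$ with zero diagonal can be split into $r(\delta)$ sets whose principal submatrices have norm at most $\delta\|A\|$.

**(F3)** (Bednorz and Martynek, 2022; Talagrand, 2021, Chapter 11.) Let $\mathcal F$ be a finite class of $n$-tuples of bounded functions that contains $0$. Put $s=E\max_f\sum_i\epsilon_if_i(Y_i)$, with independent random signs $\epsilon_i$. Then each $f$ can be written as $f^1+f^2$, with $0$ written as $0+0$, so that

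$$\gamma_2(\mathcal F^1,d_2)+\gamma_1(\mathcal F^1,d_\infty)\le Cs,\qquad \max_f\sum_iE|f_i^2(Y_i)|\le Cs .$$

Here $C$ is absolute, superscripts label the two parts, $\mathcal F^1=\{f^1:f\in\mathcal F\}$, and $\gamma_1,\gamma_2$ are Talagrand's functionals. The distances are given by $d_2(f,h)^2=\sum_i\int(f_i-h_i)^2dQ$ and $d_\infty(f,h)=\max_i\|f_i-h_i\|_\infty$.

We also need an elementary estimate, which fixes the constant $\varepsilon$.

**Lemma 7.** *There is an absolute $\varepsilon\in(0,1/24)$ with the following property. Let $\tau=\sum_j\delta_ja_j$ be a finite sum, with independent Bernoulli variables $\delta_j$ and $|a_j|\le\varepsilon$. If $\bar\tau=E\tau>0$ and $|u|\ge1/3$, then*

$$P\big(|\tau|\ge\tfrac12\min(\bar\tau,\varepsilon),\ |\tau-\bar\tau-u|\ge2\varepsilon\big)\ge\min(1,\bar\tau)/40 .$$

**Proof of Lemma 7**

Let $v=\operatorname{Var}\tau$. The event excludes two intervals of total length at most $5\varepsilon$. If $v\ge\varepsilon$, the Berry–Esseen theorem bounds their probability by $C\sqrt\varepsilon$, which is at most $1/2$ for small $\varepsilon$.

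Suppose $v<\varepsilon$. Put $s^2=\bar\tau^2+v$ and $P_0=P(|\tau|\ge\bar\tau/2)$. We have $E(\tau-\bar\tau)^4\le3v^2+\varepsilon^2v$, and so $E\tau^4\le24s^2(s^2+\varepsilon^2)$. The Paley–Zygmund inequality for $\tau^2$ and the Cauchy–Schwarz inequality give, respectively,

$$P_0\ge\frac{s^2}{50(s^2+\varepsilon^2)}\ge\frac v{100\varepsilon},\qquad P_0\ge\frac{\bar\tau^2}{4s^2}.$$

Multiplying the first and last bounds gives $P_0^2\ge\bar\tau^2/(200(\bar\tau^2+1))$. Hence $P_0\ge\min(1,\bar\tau)/20$.

Finally, $|\tau-\bar\tau-u|<2\varepsilon$ implies $|\tau-\bar\tau|>1/4$. By the fourth moment bound, this has probability at most $1024\varepsilon v\le102400\,\varepsilon^2P_0$, which is at most $P_0/2$ for small $\varepsilon$. □

**Proof of Lemma 1**

Take $\varepsilon$ from Lemma 7 and set $\theta=\varepsilon^2/3840$. Write $\Sigma=\mathbf I+A$. The $d\times d$ blocks $A_{ij}$ have norm at most $\varepsilon$, and $A_{ii}=0$.

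*Step 1: a change of measure.* Fix sets $S'\subset S$ and a point $z$. Let $v$ agree with $z$ on $S'$ and vanish elsewhere. For $i\notin S$ and $x\in\mathbb R^d$, define

$$h_i(x)=\sum_{j\in S',\ |z_j|<|x|}x'A_{ij}z_j,\qquad g_i(x)=\tfrac18\big(|x-(Av)_i|-\varepsilon|x|\big)_+^2\,1\{|h_i(x)|\ge1\}.$$

These functions depend on $z$ only through $z_S$. Set

$$D=\tfrac12|z_{S\setminus S'}|^2+\tfrac12v'Av,\qquad W=\sum_{i\notin S}g_i(z_i).$$

We claim that, when $D$ and $W$ are evaluated at $z=Z$,

$$E\big[\nu(S,Z_S)\exp(W-D)\big]\le C_1^{|S|}\int\nu(S,z_S)\,Q^S(dz_S), \tag{7}$$

where $C_1\ge1$ depends only on $d$.

Let $p$ be the density of $Z$. Since $v'z=|v|^2$,

$$p(z)=p(z-\Sigma v)\exp\big(-v'z+\tfrac12v'\Sigma v\big)=p(z-\Sigma v)\exp\big(-\tfrac12|z_S|^2+D\big). \tag{8}$$

The conditional covariance of $Z_S$ given $Z_{S^c}$ is at least $\mathbf I/2$, so the conditional density is at most $1$. Also $(\Sigma v)_i=(Av)_i$ for $i\notin S$. For fixed $z_S$, these facts and (F1) with exponent $2$ give

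$$\int p(z-\Sigma v)\exp(W)\,dz_{S^c}\le\prod_{i\notin S}\Big(E\exp\big\{2g_i((Av)_i+Y_i)\big\}\Big)^{1/2}. \tag{9}$$

Where $g_i(x)>0$, we have both $|x-(Av)_i|>\varepsilon|x|$ and $h_i(x)^2\ge1$. Therefore

$$E\exp\big\{2g_i((Av)_i+Y_i)\big\}-1\le\int_{g_i>0}\exp\big(-\tfrac14|x-(Av)_i|^2\big)dx\le\int\exp\big(-\tfrac14\varepsilon^2|x|^2\big)h_i(x)^2dx .$$

The blocks of $v$ that enter $h_i(x)$ have total squared length at most $|S||x|^2$. Since $\|A\|\le1$, it follows that $\sum_ih_i(x)^2\le|S||x|^4$. So (9) is at most $\exp(C|S|)$, with $C$ depending only on $d$. Integrating over $z_S$ and using (8) proves (7).

Multiply (7) by $(2C_1)^{-|S|}$ and sum over all pairs $S'\subset S$. The total is at most $1$. Each term is nonnegative, so Jensen's inequality shows that for *any random* pair $S'\subset S$,

$$E\log\nu(S,Z_S)\le\log(2C_1)\,E|S|+E(D-W). \tag{10}$$

It remains to choose $S'\subset S=J\cap R$ so that $E(D-W)\le E|J|$.

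*Step 2: choice of $S'$.* Condition on $Z$ for the rest of the proof. The lengths $|Z_i|$ are almost surely distinct and positive. Construct $G\subset J$ by visiting the elements of $J$ in increasing order of $|Z_i|$. On visiting $i$, compute

$$t_i=\sum_{j\in G,\ |Z_j|<|Z_i|}Z_i'A_{ij}Z_j,$$

and put $i$ in $G$ if and only if $\theta t_i\le|Z_i|^2$. Set

$$S'=G\cap R,\qquad b_i=\min\big(|Z_i|^2,\ \theta(t_i)_+\big).$$

Since $E\Theta=3\theta/2$ and $E\Theta^2=5\theta^2/2$,

$$E(D\mid Z)=\tfrac34\theta\sum_{i\in J\setminus G}|Z_i|^2+\tfrac52\theta^2\sum_{i\in G}t_i\le3\theta\sum_{i\in J}b_i. \tag{11}$$

*Step 3: a lower bound for $W$.* Fix $i\in J$ with $b_i\ge2/\varepsilon$. For $j\in G\setminus\{i\}$, put

$$a_j=Z_i'A_{ij}Z_j/|Z_i|^2,\qquad\delta_j=1\{j\in R\},$$

and let $a=\sum_ja_j$. Because $1=2(1-\theta a)-(1-2\theta a)$, some $\vartheta\in\{\theta,2\theta\}$ makes $u=1-\vartheta a$ satisfy $|u|\ge1/3$. This is the reason for using two thinning rates.

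Condition further on the event $\{\Theta=\vartheta,\ i\notin R\}$, which has probability at least $1/4$. The $\delta_j$ are now independent with mean $\vartheta$. Let $\tau$ be the sum of $\delta_ja_j$ over those $j$ with $|Z_j|<|Z_i|$. For these $j$ we have $|a_j|\le\varepsilon$. Moreover,

$$h_i(Z_i)=|Z_i|^2\tau,\qquad \bar\tau=\vartheta t_i/|Z_i|^2\ge b_i/|Z_i|^2,\qquad |Z_i-(Av)_i|\ge|Z_i|\,\Big|1-\sum_j\delta_ja_j\Big| .$$

Average first over the $\delta_j$ that do not enter $\tau$. The function $x\mapsto(|x|-\varepsilon)_+^2$ is convex, so this average of $g_i(Z_i)$ is at least

$$\tfrac18|Z_i|^2\big(|u-(\tau-\bar\tau)|-\varepsilon\big)_+^2\,1\{|Z_i|^2|\tau|\ge1\}. \tag{12}$$

The event in Lemma 7 has probability at least $b_i/(40|Z_i|^2)$. On that event $|Z_i|^2|\tau|\ge\varepsilon b_i/2\ge1$, so (12) is at least $\varepsilon^2|Z_i|^2/8$. Consequently

$$E\big(g_i(Z_i)1\{i\notin S\}\mid Z\big)\ge\varepsilon^2b_i/1280=3\theta b_i .$$

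All terms of $W$ are nonnegative. Comparing with (11), only the indices with $b_i<2/\varepsilon$ are left uncancelled. Thus $E(D-W\mid Z)\le6\theta|J|/\varepsilon\le|J|$, and (10) gives the lemma. □

**Proof of Lemma 2**

The recursion below has the form used for Derrida–Ruelle cascades. Bounding a log partition function by a randomly perturbed maximum is an idea found in Vitale (1996) and Hazan and Jaakkola (2012). For a single level, the bound is related to the comparison of annealed and mean entropies in Boucheron, Lugosi and Massart (2000).

*Step 1: the codes.* Call a set $c$ of triples $(k,i,x)$ *feasible* if its indices $i$ are distinct and a single $f\in\mathcal F$ satisfies $f_i(x)\ge w_k$ for all its triples. Subsets of feasible sets are feasible.

List the pairs $(k,i)$ lexicographically as steps $s=1,\dots,ln$. We build $c$ by adding at most one triple $(k,i,x)$ at step $s=(k,i)$, and we denote the enlarged set by $c+x$. Put $V_{ln}(c)=0$ for feasible $c$, and $V_{ln}(c)=-\infty$ otherwise. Define recursively

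$$V_{s-1}(c)=w_k\log\Big(\exp\{V_s(c)/w_k\}+B\int\exp\{V_s(c+x)/w_k\}\,Q(dx)\Big). \tag{13}$$

By backward induction, $V_s$ is finite exactly on feasible sets, and it does not increase when a triple is added.

Start from $c_0=\emptyset$ and run the following Markov chain. At step $s$, keep the current set $c$ with probability $\exp\{(V_s(c)-V_{s-1}(c))/w_k\}$. Move to $c+x$ with $Q$-density $B\exp\{(V_s(c+x)-V_{s-1}(c))/w_k\}$. By (13) this is a probability kernel.

After step $kn$, erase the first entry of every triple. This leaves a random configuration. Let $\nu_k$ be its density, obtained by summing the path densities over the erased entries. Then $\nu_k$ is a code.

Given $f$, $z$ and $R$, consider the path that adds $(k,i,z_i)$ exactly when $i\in R$ and $f_i(z_i)=w_k$. All its states are feasible. Let $q_s$ be its transition factor at step $s$, and let $k(s)$ be the level of that step. Telescoping and summation by parts give

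$$(\log B)\sum_{i\in R}f_i(z_i)-V_0(\emptyset)=\sum_sw_{k(s)}\log q_s=\sum_k(w_k-w_{k+1})\log\prod_{s\le kn}q_s .$$

The last product is at most $\nu_k(S_k,z_{S_k})$. It remains to bound $V_0(\emptyset)$.

*Step 2: separate noise at each level.* For feasible $c$, put $D(x)=V_s(c)-V_s(c+x)\in[0,\infty]$. Let $(Y,\eta)$ have the law of $(Y_1,\eta_1)$. For $D\ge0$ we have $E(w|\eta|-D)_+=w\exp(-D/w)$. So (13) implies

$$V_{s-1}(c)-V_s(c)\le Bw_k\,E\exp(-D(Y)/w_k)\le E\big(Bw_k|\eta|-D(Y)\big)_+ .$$

Equivalently, $V_{s-1}(c)\le E\max\{V_s(c),\,V_s(c+Y)+Bw_k|\eta|\}$. Iterate this with independent copies $(Y_{ki},\eta_{ki})$, and move all maxima inside the expectations. This gives

$$V_0(\emptyset)\le B\,E\max_{f\in\mathcal F}\sum_i\max_kw_k|\eta_{ki}|\,1\{f_i(Y_{ki})\ge w_k\}. \tag{14}$$

*Step 3: common noise for all levels.* We show that, for each $i$ and any real numbers $(a_f)_{f\in\mathcal F}$,

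$$E\max_f\Big(a_f+\max_kw_k|\eta_{ki}|1\{f_i(Y_{ki})\ge w_k\}\Big)\le E\max_f\big(a_f+4|\eta|f_i(Y)\big). \tag{15}$$

We may assume $\max_fa_f=0$. With $\min\emptyset=\infty$, define

$$D_k(x)=\min\{-a_f:f_i(x)\ge w_k\},\qquad u_k=w_k\exp(-D_k/w_k),\qquad b=\max_k(w_ku_k)^{1/2}.$$

The left side of (15) equals $E\max_k(w_k|\eta_{ki}|-D_k(Y_{ki}))_+$, which is at most $E\sum_ku_k(Y)$. Since $u_k\le\min(w_k,b^2/w_k)$ and the $w_k$ are geometric, $\sum_ku_k\le4b$.

The right side of (15) is at least

$$E\max_k4w_k\exp(-D_k(Y)/(4w_k))\ge4Eb(Y).$$

This proves (15). Applying it to (14) for one index $i$ at a time, conditionally on the others, gives $V_0(\emptyset)\le4B\,E\max_f\sum_i|\eta_i|f_i(Y_i)$. □

**Proof of Theorem 3**

By monotone convergence and approximation in $L^1$, we may take $\mathcal F$ finite and its functions bounded. Until Step 3, we assume that they do not depend on the $U_i$.

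*Step 1: nonnegative functions.* We prove that every finite class of nonnegative tuples satisfies

$$E\max_f\sum_if_i(Z_i)\le C\,E\max_f\sum_i|\eta_i|f_i(Y_i). \tag{16}$$

First suppose that $\|\Sigma-\mathbf I\|\le\varepsilon$ and that the functions take values as in Lemma 2. Denote the left and right expectations in (16) by $M_Z$ and $M_Y$. Let $f$ be a maximizer on the left, chosen measurably in $Z$, and put $J_k=\{i:f_i(Z_i)\ge w_k\}$.

Apply Lemma 2 with $z=Z$ and a $\theta$-thinning $R$. The codes are nonrandom, so we may take expectations and apply Lemma 1 to each $J_k$. This gives

$$\tfrac32\theta(\log B)M_Z\le4BM_Y+C_d\sum_k(w_k-w_{k+1})E|J_k|=4BM_Y+C_dM_Z .$$

Choosing $B$ with $\tfrac32\theta\log B=C_d+1$ yields $M_Z\le4BM_Y$. For general nonnegative functions, round the values down to $\{0,2^{-j},\dots,2^j\}$ and let $j\to\infty$. This costs a factor of $2$.

For general $\Sigma$, put $A=\Sigma-\mathbf I$. For each pair $a,b\le d$, the $n\times n$ matrix with entries $(A_{ij})_{ab}$ has zero diagonal and norm at most $\kappa$. Write it as $H_1+\sqrt{-1}\,H_2$ with $H_1,H_2$ Hermitian, and apply (F2) to both with $\delta=\varepsilon/(2d\kappa)$. Take the common refinement of all these partitions. The number of its parts is bounded in terms of $\kappa$ and $d$, and the restriction of $A$ to each part has norm at most $\varepsilon$. Summing the previous bound over the parts proves (16).

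*Step 2: signed functions.* Replace $\mathcal F$ by $\mathcal F\cup(-\mathcal F)\cup\{0\}$, and put $M=E\max_f\sum_i\eta_if_i(Y_i)$. Since $E|\eta_i|=1$, Jensen's inequality shows that the quantity $s$ in (F3) is at most $M$. Decompose $f=f^1+f^2$ as in (F3).

Let $g$ be the difference of two members of $\mathcal F^1$, at distances $d_2$ and $d_\infty$. For $|t|\le1/(2\kappa d_\infty)$, (F1) and the inequality $\exp(x)\le1+x+x^2$ on $[-1,1]$ give

$$E\exp\Big(t\sum_i(g_i(Z_i)-Eg_i(Z_i))\Big)\le\exp(\kappa t^2d_2^2).$$

In the same range,

$$E\exp\Big(t\sum_i\eta_ig_i(Y_i)\Big)=\prod_iE\big(1-t^2g_i(Y_i)^2\big)^{-1}\le\exp(2t^2d_2^2).$$

Thus both processes have increments satisfying Bernstein's inequality. Generic chaining (Talagrand, 2021, Section 4.5) bounds the expected supremum of such a process by a multiple of $\gamma_2+\gamma_1$. Therefore

$$E\max_f\Big|\sum_i\big(f_i^1(Z_i)-Ef_i^1(Z_i)\big)\Big|+E\max_f\Big|\sum_i\eta_if_i^1(Y_i)\Big|\le CM. \tag{17}$$

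By subtraction, $E\max_f|\sum_i\eta_if_i^2(Y_i)|\le CM$. Symmetrization and contraction (the Giné–Zinn inequality) now give

$$E\max_f\sum_i|\eta_if_i^2(Y_i)|\le\max_f\sum_iE|f_i^2(Y_i)|+4E\max_f\Big|\sum_i\eta_if_i^2(Y_i)\Big|\le CM .$$

By (16), $E\max_f\sum_i|f_i^2(Z_i)|\le CM$. Combining this with (17) and the second bound in (F3) proves (6).

*Step 3: the variables $U_i$.* Put $\bar f_i(u)=\int f_i(z,u)Q(dz)$. Applied conditionally on the $U_i$, Step 2 bounds the process $\sum_i(f_i(Z_i,U_i)-\bar f_i(U_i))$ as required. The remaining sum $\sum_i(\bar f_i(U_i)-E\bar f_i(U_i))$ has independent terms. By symmetrization and Jensen's inequality, the expected supremum of its absolute value is at most $2E\sup_f|\sum_i\eta_if_i(Y_i,U_i)|$. □

**Proof of Theorem 4**

Put $p=P(N(\boldsymbol\xi_n)>a)$. We may assume that $p$ is smaller than a constant of our choice. If $p=0$, then Lévy's inequality and the unboundedness of $\xi$ force $N=0$. So assume $p>0$.

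Let $e_i^*=\phi_i(Y_i,U_i)$ and $\zeta_i=\eta_ie_i^*$. Iterating the doubling condition gives

$$P(|\zeta_i|>u)\le E\big(K^{2+(\log_2|\eta_1|)_+}\big)P(|\xi|>u)\le K_1P(|\xi|>u)$$

for an integer $K_1$ depending only on $K$.

Following Kwapień and Woyczyński (1992, Chapter 3), assign each index independently and uniformly to one of $K_1$ groups. The restriction of $\boldsymbol\zeta$ to one group, extended by zeros, has independent symmetric coordinates whose tails are at most that of $\xi$. The contraction inequality for probabilities and a union bound give

$$P(N(\boldsymbol\zeta)>b)\le q,\qquad\text{where } b=K_1a,\quad q=2K_1p .$$

We may assume $q\le1/50$.

Let $\omega_i$ be the value of $N$ at the $i$th coordinate vector. By Lévy's inequality, $P(\max_i\omega_i|\zeta_i|>b)\le2q$. Using independence and $P(|\eta_i|>1)=\exp(-1)$, we obtain

$$\sum_iP(\omega_i|\zeta_i|>b)\le4q,\qquad\sum_iP(\omega_i|e_i|>b)\le11q. \tag{18}$$

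Define $\bar e_i=e_i1\{\omega_i|e_i|\le b\}$ and $\bar\zeta_i=\zeta_i1\{\omega_i|e_i^*|\le b\}$. By contraction, $P(N(\bar{\boldsymbol\zeta})>b)\le2q$.

Take $\ell=\lfloor1/(50q)\rfloor$ independent copies of all these variables, indexed by $j$. Then $P(\max_jN(\bar{\boldsymbol\zeta}^{(j)})>b)\le1/25$. For $0\le c\le b$ we have $E(c|\eta_1|-b)_+\le b\,P(c|\eta_1|>b)$. So (18) gives

$$E\max_{i,j}\omega_i|\bar\zeta_i^{(j)}|\le b+4\ell qb\le2b .$$

The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Proposition 6.8) yields $E\max_jN(\bar{\boldsymbol\zeta}^{(j)})\le Cb$.

The $\ell$ copies together satisfy Assumption 1 with the same $\kappa$ and $d$. A seminorm is a supremum of countably many linear forms, so Theorem 3 gives

$$E\max_jN(\bar{\mathbf e}^{(j)}-E\bar{\mathbf e})\le C_2b .$$

Let $\pi=P(N(\bar{\mathbf e}-E\bar{\mathbf e})>2C_2b)$. Markov's inequality implies $(1-\pi)^\ell\ge1/2$, and hence

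$$\pi\le1/\ell\le100q. \tag{19}$$

It remains to bound $N(E\bar{\mathbf e})$. Since $Ee_i=0$ and $Ee_i^2\le KE\xi^2$, the Cauchy–Schwarz inequality and (18) give $|E\bar{\mathbf e}|\le C$.

Let $\rho=\max_{|\mathbf x|=1}N(\mathbf x)$. There is a vector $\mathbf t$ of length $\rho$ with $|\mathbf t'\mathbf x|\le N(\mathbf x)$ for all $\mathbf x$. Truncate $\xi$ at a fixed level, and apply the contraction and Paley–Zygmund inequalities. This gives $P(|\mathbf t'\boldsymbol\xi_n|>c\rho)\ge c$, with $c>0$ depending only on the law of $\xi$. For $p<c$ it follows that $\rho\le a/c$, and so $N(E\bar{\mathbf e})\le Ca$.

Together with (18) and (19), this gives $P(N(\mathbf e_n)>Ca)\le111q=222K_1p$. □

**Proof of Theorem 5**

For each candidate $\alpha\ne\alpha_n^c$, put

$$\Gamma_\alpha=n\Delta_n(\alpha)+\lambda_n(|\alpha|-r_n)_+,\qquad\mathbf b_\alpha=(\mathbf I-\mathbf M_n(\alpha))\boldsymbol\mu_n .$$

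By Assumption 3, for large $n$ we have $\min_\alpha\Gamma_\alpha\ge\lambda_n$. Also, whenever $1/K\le\hat\sigma^2\le K$,

$$\Gamma_\alpha/(2K)\le n\Delta_n(\alpha)+\lambda_n\hat\sigma^2(|\alpha|-r_n)\le K\Gamma_\alpha .$$

For data $L\boldsymbol\mu_n+\mathbf x$ and penalty $L^2\lambda_n$, the difference $T_n(\alpha)-T_n(\alpha_n^c)$ equals

$$L^2\{n\Delta_n(\alpha)+\lambda_n\hat\sigma^2(|\alpha|-r_n)\}+2L\mathbf b_\alpha'\mathbf x-|\mathbf M_n(\alpha)\mathbf x|^2+|\mathbf M_n(\alpha_n^c)\mathbf x|^2. \tag{20}$$

Take $L=1$ and $\mathbf x=\boldsymbol\xi_n$. The last term is $O_P(1)$, because $r_n$ is bounded. Consistency in (a) therefore implies that, with probability tending to one,

$$|\mathbf M_n(\alpha)\boldsymbol\xi_n|^2-2\mathbf b_\alpha'\boldsymbol\xi_n\le2K\Gamma_\alpha\qquad\text{for all }\alpha\ne\alpha_n^c .$$

By symmetry, the same holds for $-\boldsymbol\xi_n$. So the seminorm

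$$N_n(\mathbf x)=\max_{\alpha\ne\alpha_n^c}\max\big\{|\mathbf M_n(\alpha)\mathbf x|/\Gamma_\alpha^{1/2},\ |\mathbf b_\alpha'\mathbf x|/\Gamma_\alpha\big\}$$

satisfies $P(N_n(\boldsymbol\xi_n)>2K)\to0$. By Theorem 4, $P(N_n(\mathbf e_n)>2KC)\to0$.

In problem (b), with probability tending to one, (20) is therefore at least

$$\Gamma_\alpha\big(L^2/(2K)-4KCL-4K^2C^2\big)$$

for every $\alpha\ne\alpha_n^c$. This is positive once $L$ is large enough. □

**Proof of Corollary 6**

Independent errors satisfy Assumption 1, so (ii) implies (i).

For the converse, take errors as in (ii). We may assume that they are not identically zero. Let $\xi=\pm|e_1|W$, where the fair sign, $e_1$ and $W$ are independent, and $P(W>u)=u^{-m-1}$ for $u\ge1$. Then $E|\xi|^m<\infty$ and

$$P(|\xi|>u)=E\min\{1,(|e_1|/u)^{m+1}\}.$$

Thus Assumption 2 holds with $K=2^{m+1}$. By (i), $\Lambda_n(\boldsymbol\xi_n)/\lambda_n\to0$ in probability, and (5) gives the same for $\mathbf e_n$. □

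## Reference

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170-176.

ARCONES, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* **22** 2242-2274.

BARAUD, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117** 467-493.

BEDNORZ, W. and MARTYNEK, R. (2022). The suprema of infinitely divisible processes. *Ann. Probab.* **50** 397-417.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2000). A sharp concentration inequality with applications. *Random Structures Algorithms* **16** 277-292.

CARON, E., DEDECKER, J. and MICHEL, B. (2021). Gaussian linear model selection in a dependent context. *Electron. J. Stat.* **15** 4823-4867.

CARON PARTE, E., DEDECKER, J. and MICHEL, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

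CHANG, C.-H., HUANG, H.-C. and ING, C.-K. (2014). Asymptotic theory of generalized information criterion for geostatistical regression model selection. *Ann. Statist.* **42** 2441-2468.

CHEN, W.-K., DAFNIS, N. and PAOURIS, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280** 643-689.

COX, J. T., GANDOLFI, A., GRIFFIN, P. S. and KESTEN, H. (1993). Greedy lattice animals I: upper bounds. *Ann. Appl. Probab.* **3** 1151-1169.

HAZAN, T. and JAAKKOLA, T. (2012). On the partition function and random maximum a-posteriori perturbations. *Proc. 29th International Conference on Machine Learning*.

KIM, Y., KWON, S. and CHOI, H. (2012). Consistent model selection criteria on high dimensions. *J. Mach. Learn. Res.* **13** 1037-1057.

KWAPIEŃ, S. and WOYCZYŃSKI, W. A. (1992). *Random series and stochastic integrals: single and multiple*. Birkhäuser, Boston.

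LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach spaces*. Springer, Berlin.

MARCUS, A. W., SPIELMAN, D. A. and SRIVASTAVA, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* **182** 327-350.

PARK, J. and PHAM, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.* **199** 1293-1321.

SHAO, J. (1997). An asymptotic theory for linear model selection. *Statistica Sinica* **7** 221-264.

TALAGRAND, M. (2021). *Upper and lower bounds for stochastic processes: decomposition theorems* (2nd ed.). Springer, Cham.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak convergence and empirical processes*. Springer, NY.

VITALE, R. A. (1996). The Wills functional and Gaussian processes. *Ann. Probab.* **24** 2172-2178.

ZHANG, Y., LIU, W. and YANG, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.

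ZHAO, M. and KULASEKERA, K. B. (2006). Consistent linear model selection. *Statist. Probab. Lett.* **76** 520-530.

ZHENG, X. and LOH, W. (1997). A consistent variable selection criterion for linear models with high-dimensional covariates. *Statistica Sinica* **7** 311-325.
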